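\documentclass[a4paper,10pt,preprint,3p]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\iu}{\mathrm{i}}

\begin{document}

\begin{frontmatter}
\title{Passive models of a periodically sampled energy port:\\
A sharp order barrier for stepwise schemes and a gain from sliding look-ahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gauss--Legendre collocation gives discrete-time port-Hamiltonian models
that read $s$ input samples per step and approximate the supplied energy
with order $2s$. We study how far other passive models can improve on
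this. The test system is the storage element $\dot x=u$, $y=x$. Sampling
is chronological and periodic, with an arbitrary period, and the discrete
supply is a positively weighted sum of products of simultaneous port
samples. If every step has at most $s$ samples, no passive model has order
above $2s$, in the outputs or in the work done at the port, even if it is
nonlinear and has unlimited memory. Equal steps with Gauss nodes and
weights form the only pattern with the smallest error constant. With
memory, order $2s$ can be attained at every output sample. If instead each
output may use the next $L$ input samples, the best order lies between
$2L+2$ and $4L+4$. For equidistant samples it is $2L+2$, the order of the
Gauss method with the same look-ahead. Sampling in close pairs gives order
$2L+4$ for $L=3$ and for all sufficiently large $L\equiv3 \pmod 4$.
\end{abstract}

\begin{keyword}
Port-Hamiltonian systems, discrete-time systems, passivity, causality,
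order barriers, Gauss--Legendre collocation.
\end{keyword}
\end{frontmatter}

\section{Introduction}

A port-Hamiltonian (PH) system exchanges energy with its environment
through \emph{ports}. Its \emph{passivity} survives power-conserving
interconnection, which makes this property central to network simulation
and control \cite{schaft}. A discrete-time model sees the port only at
sampling instants. It should be passive and accurate, and it should not
need input samples from far in the future.

Kotyczka and Lef\`evre \cite{KL} define discrete-time PH systems by
collocation. They show that, for quadratic energies, the $s$-stage
Gauss--Legendre method has an exact energy balance, with an energy error
of order $2s$. Related constructions treat descriptor systems \cite{MM},
discrete gradients \cite{CH} and splitting methods \cite{MMBSG}. The Gauss
model reads all $s$ inputs of a step before it returns the first output,
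and it remembers only the state. It is natural to ask whether a passive
model can do better with the same information about the future. It could
use past samples, vary the steps and nodes cyclically, or correct its
outputs by a nonlinear rule.

The closest results come from the stability theory of integration schemes.
An A-stable linear multistep method has order at most two \cite{Dahl63}.
An A-stable multistep method with $s$ implicit stages has order at most
$2s$, and the diagonal Pad\'e approximant has the smallest error constant.
This is the Daniel--Moore barrier, proved in \cite{WHN}. These theorems
concern linear methods with a fixed step. For a cycle of $K$ different
steps they give only the bound $2sK$, and the bound $2s$ is false. Indeed,
if each stage of a diagonally implicit method is regarded as a step with
$s=1$, there are A-stable methods of order three with increasing nodes
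\cite{Alex}. Passivity alone does not restore the bound either.
Algebraically stable diagonally implicit methods reach order four when
their stages need not be chronological \cite{Hairer,HH}. Hairer's proof
that four is maximal for Runge--Kutta methods \cite{Hairer} does not cover
methods with memory. Barriers in terms of the number of points on one side
of a stencil are known for uniform grids \cite{IS}.

We combine passivity with chronological order. Throughout, the sampling
pattern is periodic and the discrete supply is diagonal, as under
condition (C1) of \cite{KL}. For the elementary storage element we prove
the following.
\begin{itemize}
\item With at most $s$ samples per step, the order is at most $2s$ for
every cycle of steps and every passive model, linear or not. The Gauss
pattern with equal steps is the only one with the smallest error constant
(Theorem~\ref{thm:step}).
\item With a sliding look-ahead of $L$ samples, the order is at most
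$4L+4$, and at most $2L+2$ for equidistant samples
(Theorem~\ref{thm:slide}).
\item The Gauss method has look-ahead $L=s-1$ and order $2L+2$, and it is
not optimal for this look-ahead. For $L=3$ and infinitely many other $L$,
a linear passive model on paired samples has order $2L+4$
(Theorem~\ref{thm:pair}).
\end{itemize}

Section~\ref{sec:models} defines the models and their errors.
Section~\ref{sec:criterion} reduces both the lower bounds and the
constructions to the sign of finitely many quadratic forms.
Section~\ref{sec:analysis} applies this criterion to stepwise and sliding
patterns, and Section~\ref{sec:example} treats paired samples.
Section~\ref{sec:conclusions} lists the questions that remain open.

\section{Sampled models of a PH system}
\label{sec:models}

Consider the lossless PH system
\begin{equation}\label{eq:ph}
\dot{\mathbf x}=\mathbf J(\mathbf x)\nabla H(\mathbf x)
+\mathbf G(\mathbf x)\mathbf u,\qquad
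\mathbf y=\mathbf G^T(\mathbf x)\nabla H(\mathbf x),\qquad
\mathbf J=-\mathbf J^T.
\end{equation}
Condition (C1) of \cite{KL} requires a diagonal mass matrix. It is the
condition that covers state-dependent $\mathbf J$. Under (C1), the energy
supplied in a step is $h\sum_j b_j\mathbf y_j^T\mathbf u_j$, where
$\mathbf u_j,\mathbf y_j$ are the port values at the nodes and $b_j>0$.
(In \cite{KL} the weight $b_j$ is part of the discrete output.) A
discretization of the class \eqref{eq:ph} must in particular handle the
\emph{storage element}
\begin{equation}\label{eq:int}
\dot x=u,\qquad y=x,\qquad H=\tfrac12x^2,
\end{equation}
which we take to be initially at rest.

\begin{dfn}[Sampling pattern]
A \emph{pattern} consists of nondecreasing nodes $t_j$, weights $b_j>0$
and nondecreasing integer horizons $\nu(j)\ge j$, $j\in\IZ$, such that
$t_j,\ldots,t_{\nu(j)}$ are distinct and, for some $N$ and $T$,
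\[
t_{j+N}=t_j+T,\qquad b_{j+N}=b_j,\qquad \nu(j+N)=\nu(j)+N,\qquad
b_1+\dots+b_N=T.
\]
The sampling instants are $ht_j$, with $h>0$. The pattern is
\emph{stepwise} if the indices are divided into consecutive groups, called
steps, and $\nu(j)$ is the last index of the step containing $j$. It has
\emph{sliding look-ahead} $L$ if $\nu(j)=j+L$.
\end{dfn}

\begin{dfn}[Passive model]
A \emph{model} assigns, for each $h$, an output sequence $(y_j)$ to every
input sequence $(u_j)$ that vanishes for all sufficiently negative $j$.
The output $y_i$ may depend only on the $u_j$ with $j\le\nu(i)$. The model
is \emph{passive} if $\sum_j b_ju_jy_j\ge0$ for every finitely supported
input.
\end{dfn}

We assume neither linearity nor continuity. Any nonnegative storage
function that vanishes at rest implies passivity in this sense.

We call $i$ a \emph{stopping index} of an input if $u_j=0$ for
$i<j\le\nu(i)$. The end of a step is always one. Replacing all inputs
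after a stopping index by zero does not change $y_j$ for $j\le i$. A
passive model therefore satisfies
\begin{equation}\label{eq:stop}
\sum_{j\le i}b_ju_jy_j\ge0\qquad\text{at every stopping index } i.
\end{equation}

A \emph{bounded family} is a set of $C^\infty$ functions that vanish for
$t\le0$, with each derivative uniformly bounded on compact intervals.

\begin{dfn}[Output order and work order]
For a trajectory $x$ of \eqref{eq:int}, feed the model with
$u_j=\dot x(ht_j)$, and define the \emph{work error}
\begin{equation}\label{eq:work}
W_i=h\sum_{j\le i}b_ju_j\bigl(y_j-x(ht_j)\bigr).
\end{equation}
The model has \emph{output order} $p$ if $y_i-x(ht_i)=O(h^p)$ for all $i$
with $ht_i\le2$. It has \emph{work order} $p$ if $W_i=O(h^p)$ for all
stopping indices with $ht_i\le2$. Both estimates are to hold uniformly on
every bounded family.
\end{dfn}

Output order $p$ implies work order $p$. We prove the barriers for the
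weaker notion, and our constructions satisfy the stronger one. A
Runge--Kutta method of order $p$ has work order $p$ at the ends of its
steps, since both sums in \eqref{eq:work} approximate $\int ux\,dt$ with
order $p$. The $s$-stage Gauss method has work order $2s$, while its
output order is $s+1$.

\section{A criterion for the attainable order}
\label{sec:criterion}

Let $\cP_m$ be the space of real polynomials of degree at most $m$, and let
\[
\cA_i=\{P\text{ a real polynomial}:\ P'(t_j)=0\text{ for }i<j\le\nu(i)\}.
\]
The attainable order is governed by the energy that \emph{exact} samples
would report when a trajectory ends like a polynomial in $\cA_i$.

\subsection{Energy supplied by exact samples}

The map $F\mapsto F(\cdot+T)-F$ is surjective on polynomials, and its
kernel consists of the constants. Hence
\begin{equation}\label{eq:lambda}
\lambda_i\bigl(F(\cdot+T)-F\bigr)=\sum_{j=i+1}^{i+N}b_jF'(t_j)
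\end{equation}
defines a linear functional $\lambda_i$ on polynomials. On each $\cP_m$ it
depends continuously on the nodes and weights. The definition gives
\begin{equation}\label{eq:rules}
\lambda_i(1)=1,\qquad
\lambda_i(g)-\lambda_{i-1}(g)=b_ig'(t_i),\qquad
\lambda_{i+N}(g)=\lambda_i\bigl(g(\cdot+T)\bigr).
\end{equation}
These functionals are the boundary terms in the Euler--Maclaurin formula
of the pattern. We need the following form of that formula. Put
$\ell=\lfloor1/(hT)\rfloor$, so that $\ell hT\to1$ as $h\to0$.

\begin{lem}\label{lem:sum}
Let $(\phi_h)$ be a bounded family with $\phi_h(t)=g_h(t/h-\ell T)$ for
$t\ge\frac12$, where $g_h\in\cP_m$. Then, for fixed $i$,
\[
h\sum_{j\le i+\ell N}b_j\dot\phi_h(ht_j)=\lambda_i(g_h)+O(h^m).
\]
\end{lem}

\begin{proof}
Let $F_l\in\cP_m$ be the Taylor polynomial of $\tau\mapsto\phi_h(h\tau)$
at $\tau=lT$. Within a bounded distance of $lT$, the functions
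$F_l-F_{l-1}$ and $F_l-\phi_h(h\,\cdot)$ and their derivatives are
$O(h^{m+1})$. By \eqref{eq:rules},
\[
\lambda_{i+lN}(F_l)-\lambda_{i+(l-1)N}(F_{l-1})
=h\sum_{j=i+(l-1)N+1}^{i+lN}b_j\dot\phi_h(ht_j)+O(h^{m+1}).
\]
We sum from a fixed, sufficiently negative $l$ up to $l=\ell$. There are
$O(1/h)$ terms, the first Taylor polynomial is zero, and the last is
$g_h(\cdot-\ell T)$.
\end{proof}

\subsection{An obstruction to accuracy}

Fix a smooth function $\chi$ with $\chi=0$ for $t\le0$ and $\chi=1$ for
$t\ge\frac12$. For a monic polynomial $P$ of degree $n$, the trajectories
\begin{equation}\label{eq:test}
x_h(t)=\chi(t)\,h^nP(t/h-\ell T),\qquad 0<h\le1,
\end{equation}
form a bounded family. They converge with all derivatives to
$\chi(t)(t-1)^n$, so the storage element is charged and then emptied. If
exact samples report more energy taken out than put in, a passive model
must depart from them.

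\begin{thm}[Obstruction]\label{thm:obs}
Let $P\in\cA_i$ be monic of degree $n$. On the trajectories
\eqref{eq:test}, every passive model satisfies
\begin{equation}\label{eq:lower}
W_{i+\ell N}\ge-\tfrac12\lambda_i(P^2)\,h^{2n}+O(h^{2n+1}).
\end{equation}
If $\lambda_i(P^2)<0$, no passive model has work order above $2n$.
\end{thm}

\begin{proof}
Since $P\in\cA_i$, the index $i+\ell N$ is a stopping index for small $h$.
By \eqref{eq:stop},
\[
W_{i+\ell N}\ge-h\sum_{j\le i+\ell N}b_j\dot x_h(ht_j)\,x_h(ht_j).
\]
Apply Lemma~\ref{lem:sum} with $\phi_h=\frac12x_h^2$ and $m=2n+1$.
\end{proof}

\subsection{Construction of passive models}

Conversely, positivity of the same forms yields a model. Its storage is a
quadratic form in the memory, as in Dahlquist's G-stability \cite{Dahl78}.
The memory is a polynomial. It is updated by the smallest correction that
fits the new samples, as in recursive least squares.

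\begin{thm}[Construction]\label{thm:con}
Let $n\ge1$. Suppose that $\lambda_i(P^2)>0$ for every $i$ and every
nonzero $P\in\cA_i\cap\cP_{n-1}$. Then the pattern has a linear,
$N$-periodic, passive model with finite-dimensional state and output order
$2n$.
\end{thm}

\begin{proof}
Fix $m\ge2n$ with $m>\nu(i)-i$ for all $i$.

\emph{Storage.} For $r\ge1$ put
\[
B_r(z)=(z^{(r)})^2+2\sum_{a=1}^{r-1}(-1)^{r-a}z^{(a)}z^{(2r-a)}.
\]
The derivative telescopes to $B_r(z)'=2(-1)^{r-1}z'z^{(2r)}$. With
constants $c_n,\ldots,c_m$, define on $\cP_m$
\[
E_i(z)=\tfrac12\lambda_i\Bigl(z^2+\sum_{r=n}^mc_rB_r(z)\Bigr),\qquad
\Theta z=z+\sum_{r=n}^m(-1)^{r-1}c_rz^{(2r)}.
\]
Then \eqref{eq:rules} gives
\begin{equation}\label{eq:E}
E_i(z)-E_{i-1}(z)=b_iz'(t_i)\,(\Theta z)(t_i).
\end{equation}
We choose the $c_r$ successively so that each $E_i$ is positive definite
on $\cA_i\cap\cP_m$. On $\cA_i\cap\cP_{n-1}$ this is the hypothesis. On
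$\cP_r$, the terms with index above $r$ vanish, and the term with index
$r$ is $\frac12c_r(z^{(r)})^2$. If $E_i$ is positive definite on
$\cA_i\cap\cP_{r-1}$, it is therefore positive definite on
$\cA_i\cap\cP_r$ for large $c_r$. By periodicity, only $N$ indices $i$
have to be considered.

\emph{Recursion.} Write $v_j=hu_j$, and start with $z_i=0$ for
sufficiently negative $i$. Given $z_{i-1}\in\cP_m$, set $z_i=z_{i-1}+d_i$,
where $d_i\in\cP_m$ minimizes $E_{i-1}$ subject to
\begin{equation}\label{eq:fit}
z_i'(t_j)=v_j,\qquad i\le j\le\nu(i).
\end{equation}
These constraints are independent. The polynomial $z_{i-1}$ already
satisfies those with $j\le\nu(i-1)$, so every feasible $d_i$ lies in
$\cA_{i-1}$. Thus the minimizer exists, is unique, and is linear in the
data. There are unique multipliers $\mu_{ij}$ with
\begin{equation}\label{eq:mult}
2E_{i-1}(d_i,z)=\sum_{j=i}^{\nu(i)}\mu_{ij}z'(t_j)
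\qquad\text{for all }z\in\cP_m,
\end{equation}
where $E_{i-1}(\cdot,\cdot)$ is the associated symmetric bilinear form.
Define the output by
\[
y_j=(\Theta z_j)(t_j)+\frac1{b_j}\sum_{i:\;i\le j\le\nu(i)}\mu_{ij}.
\]
It depends only on inputs up to $\nu(j)$. The state consists of the
coefficients of $z_i$ in powers of $t-t_i$ and the multipliers not yet
used.

\emph{Passivity.} By \eqref{eq:E}, \eqref{eq:fit} and \eqref{eq:mult},
\begin{align*}
E_i(z_i)-E_{i-1}(z_{i-1})
&=b_iv_i(\Theta z_i)(t_i)+2E_{i-1}(d_i,z_i)-E_{i-1}(d_i)\\
&=b_iv_i(\Theta z_i)(t_i)+\sum_{j=i}^{\nu(i)}\mu_{ij}v_j-E_{i-1}(d_i).
\end{align*}
Summation up to a stopping index $I$ gives the energy balance
\begin{equation}\label{eq:balance}
h\sum_{j\le I}b_ju_jy_j=E_I(z_I)+\sum_{i\le I}E_{i-1}(d_i).
\end{equation}
The right side is nonnegative, because $z_I\in\cA_I$ and
$d_i\in\cA_{i-1}$.

\emph{Accuracy.} Let $u_j=\dot x(ht_j)$. We measure polynomials with index
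$i$ by their coefficients in powers of $t-t_i$. The Taylor polynomial of
degree $m$ of $x(h\,\cdot)$ at $t_i$ satisfies \eqref{eq:fit} up to
$O(h^{m+1})$. Interpolating the residuals changes it by $O(h^{m+1})$ into
a polynomial $\xi_i\in\cP_m$ that satisfies \eqref{eq:fit} exactly. Then
$\xi_{i-1}-\xi_i$ lies in $\cA_{i-1}$ and is $O(h^{m+1})$. The error
$e_i=z_i-\xi_i$ lies in
\[
\cK_i=\{z\in\cP_m:\ z'(t_j)=0\text{ for }i\le j\le\nu(i)\}
\subset\cA_{i-1}\cap\cA_i .
\]
We have $d_i=e_i-(e_{i-1}+\xi_{i-1}-\xi_i)$. So the minimization makes
$e_i$ the $E_{i-1}$-orthogonal projection of $e_{i-1}+\xi_{i-1}-\xi_i$
onto $\cK_i$. Since $E_i=E_{i-1}$ on $\cK_i$ by \eqref{eq:E},
\[
E_i(e_i)^{1/2}\le E_{i-1}(e_{i-1})^{1/2}+O(h^{m+1}).
\]
The errors vanish below a fixed index. Hence $e_i$, $d_i$ and $\mu_{ij}$
are $O(h^m)$ for $ht_i\le2$, and
$y_j=(\Theta\xi_j)(t_j)+O(h^m)=x(ht_j)+O(h^{2n})$.
\end{proof}

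\begin{rmk}
For a stepwise pattern, the balance \eqref{eq:balance} carries over to
\eqref{eq:ph} with a positive definite quadratic energy. Choose
coordinates with $H=\frac12\mathbf x^T\mathbf x$. Apply the model
componentwise, with output $\mathbf x_j$ and input
$\mathbf J(\mathbf x_j)\mathbf x_j+\mathbf G(\mathbf x_j)\mathbf u_j$. The
scalar product of these two vectors is $\mathbf y_j^T\mathbf u_j$. Every
solution of the resulting implicit equations that starts at rest therefore
satisfies the balance, summed over the components, at the end of each
step.
\end{rmk}

\section{Analysis of stepwise and sliding patterns}
\label{sec:analysis}

\subsection{Steps with at most $s$ samples}

Consider a stepwise pattern with $K$ steps per period and at most $s$
samples per step. We scale it so that $T=K$, which makes $h$ the mean step
size. Let $\Lambda_k$ denote the functional $\lambda_i$ at the end of step
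$k$. The relevant constant is
\begin{equation}\label{eq:gamma}
\gamma_s=\min_{\Omega\text{ monic},\ \deg\Omega=s}\int_0^1\Omega^2\,dt
=\frac{(s!)^4}{(2s)!\,(2s+1)!}.
\end{equation}
The minimum is attained only by the shifted Legendre polynomial. Note that
$\gamma_s/(s!)^2$ is the modulus of the Pad\'e error constant in the
Daniel--Moore barrier.

For step $k$, choose a monic polynomial $\Omega_k$ of degree $s$ whose set
of roots is the set of nodes of that step. Put
\[
\Gamma_k'=\Omega_k^2,\qquad D_k=\Gamma_k-\Gamma_{k+1},
\]
with the choices made so that $\Gamma_{k+K}=\Gamma_k(\cdot-T)$. Then
$D_k\in\cP_{2s}$. Its coefficient $[t^{2s}]D_k$ is the mean of the roots
of $\Omega_{k+1}$ minus the mean of the roots of $\Omega_k$. Moreover,
$\Lambda_k(\Gamma_{k+1})=\Lambda_{k+1}(\Gamma_{k+1})$, since
$\Gamma_{k+1}'$ vanishes at the nodes of step $k+1$. Telescoping over a
period gives
\begin{equation}\label{eq:tele}
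\sum_{k=1}^K[t^{2s}]D_k=K,\qquad \sum_{k=1}^K\Lambda_k(D_k)=0 .
\end{equation}
The minimizers of the $D_k$ will act as boundaries between the steps. The
next lemma is where the chronological order of the nodes enters.

\begin{lem}\label{lem:order}
There are global minimizers $\sigma_k$ of $D_k$ with
$\sigma_{k-1}\le\sigma_k$ and $\sigma_{k+K}=\sigma_k+T$.
\end{lem}

\begin{proof}
Let $a_k^-$ and $a_k^+$ be the first and last nodes of step $k$. Assume
first that $a_k^+<a_{k+1}^-$ for all $k$. Then
$D_k'=\Omega_k^2-\Omega_{k+1}^2$ is negative for $t\le a_k^-$ and positive
for $t\ge a_{k+1}^+$. So $D_k$ has a minimizer
$\sigma_k\in[a_k^-,a_{k+1}^+]$, and we choose these periodically.

Suppose that $\sigma_k<\sigma_{k-1}$. Then
$I=[\sigma_k,\sigma_{k-1}]\subset[a_k^-,a_k^+]$. Put
$F(c)=\int_I(t-c)^{2s}\,dt$. The minimality of $\sigma_k$ and of
$\sigma_{k-1}$ gives, respectively,
\[
\int_I\Omega_k^2\ge\int_I\Omega_{k+1}^2>F(a_k^+),\qquad
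\int_I\Omega_k^2\ge\int_I\Omega_{k-1}^2>F(a_k^-).
\]
By the inequality of arithmetic and geometric means, $\Omega_k(t)^2$ is at
most the mean of $(t-c)^{2s}$ over the $s$ roots $c$ of $\Omega_k$. Since
$F$ is convex, $\int_I\Omega_k^2\le\max\{F(a_k^-),F(a_k^+)\}$. This is a
contradiction.

In the general case, replace $t_j$ by the strictly increasing nodes
$(1-\varepsilon)t_j+\varepsilon jT/N$. The minimizers just found remain
bounded as $\varepsilon\to0$. A limit along a subsequence has the required
properties.
\end{proof}

By Lemma~\ref{lem:order}, \eqref{eq:gamma} and convexity,
\begin{equation}\label{eq:minsum}
\sum_{k=1}^KD_k(\sigma_k)
=\sum_{k=1}^K\int_{\sigma_{k-1}}^{\sigma_k}\Omega_k^2\,dt
\ge\gamma_s\sum_{k=1}^K(\sigma_k-\sigma_{k-1})^{2s+1}\ge\gamma_sK .
\end{equation}
Equality holds throughout only if every interval $[\sigma_{k-1},\sigma_k]$
has length one and $\Omega_k$ is its monic Legendre polynomial. By the
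\emph{Gauss pattern} we mean the $s$ Gauss nodes and weights on
consecutive intervals of length one.

\begin{thm}[Barrier for stepwise patterns]\label{thm:step}
Let $s\ge1$.
\begin{enumerate}
\item[(a)] Every stepwise pattern with at most $s$ samples per step and
$T=K$ has a step $k$ and a monic $P$ of degree $s$ with
$\Lambda_k(P^2)\le-\gamma_s$. On the trajectories \eqref{eq:test}, every
passive model thus has a work error of at least
$\frac12\gamma_sh^{2s}+O(h^{2s+1})$. Its work order and its output order
are at most $2s$.
\item[(b)] Unless the pattern is the Gauss pattern, $k$ and $P$ can be
chosen with $\Lambda_k(P^2)<-\gamma_s$. On the Gauss pattern, Gauss
collocation has $W_{i+\ell N}=\frac12\gamma_sh^{2s}+O(h^{2s+1})$ for every
step end $i$ and every monic $P$ of degree $s$.
\item[(c)] There is a stepwise pattern with $s$ samples per step that has
a linear passive model of output order $2s$.
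\end{enumerate}
\end{thm}

\begin{proof}
We prove (a) and (b) together. Suppose that $\Lambda_k(P^2)\ge-\gamma_s$
for all $k$ and all monic $P$ of degree $s$. We show that the pattern is
the Gauss pattern. The functional
\[
\widetilde\Lambda_k(g)=\Lambda_k(g)+\gamma_s[t^{2s}]g,\qquad g\in\cP_{2s},
\]
is nonnegative on squares of polynomials of degree $s$. By continuity it
is nonnegative on all squares in $\cP_{2s}$, and hence on all nonnegative
polynomials in $\cP_{2s}$. From \eqref{eq:tele} and \eqref{eq:minsum},
\[
0\le\sum_{k=1}^K\widetilde\Lambda_k\bigl(D_k-D_k(\sigma_k)\bigr)
=\gamma_sK-\sum_{k=1}^KD_k(\sigma_k)\le0 .
\]
So each term of the first sum vanishes, and equality holds in
\eqref{eq:minsum}. The nodes are therefore the Gauss nodes of the unit
intervals $[\sigma_{k-1},\sigma_k]$.

It remains to identify the weights. The roots of $\Omega_k$ and
$\Omega_{k+1}$ are now mirror images in $\sigma_k$. Hence $D_k'$ has the
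sign of $t-\sigma_k$, with a simple zero at $\sigma_k$. It follows that
$D_k-D_k(\sigma_k)=(t-\sigma_k)^2q$, where $q$ is strictly positive and of
degree $2s-2$. For $g\in\cP_{2s-2}$ we have $Cq\pm g\ge0$ when $C$ is
large, so $\widetilde\Lambda_k((t-\sigma_k)^2g)=0$. Nonnegativity on
$(t-\sigma_k+c)^2$ for all real $c$ then gives
$\widetilde\Lambda_k(t-\sigma_k)=0$. Thus
\begin{equation}\label{eq:gausslambda}
\Lambda_k(g)=g(\sigma_k)-\gamma_s[t^{2s}]g,\qquad g\in\cP_{2s}.
\end{equation}
By \eqref{eq:rules}, the sum of $b_jg'(t_j)$ over step $k$ equals
$g(\sigma_k)-g(\sigma_{k-1})$ for these $g$. The weights are therefore the
Gauss weights.

Conversely, for the Gauss pattern, \eqref{eq:gausslambda} follows from
\eqref{eq:lambda}, since the Gauss rule underestimates $\int_0^1t^{2s}dt$
by $\gamma_s$. The choice $P=(t-\sigma_k)^s$ completes the proof of (a).

By the exact energy balance of Gauss collocation \cite{KL}, the supply up
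to the end of a step is half the square of the computed state. On
\eqref{eq:test}, this state is $h^sP(\sigma_k)+O(h^{2s})$. By
Lemma~\ref{lem:sum}, the work error is
$\frac12h^{2s}\bigl(P(\sigma_k)^2-\Lambda_k(P^2)\bigr)+O(h^{2s+1})$. With
\eqref{eq:gausslambda}, this completes the proof of (b).

For (c), let $U$ and $V$ be independent and uniformly distributed on
$[0,1]$ and $[-\varepsilon,\varepsilon]$. Take $T=K=1$, and let $t_j,b_j$,
$j=1,\ldots,s$, be the Gaussian quadrature rule for the distribution of
$U+V$. Its weights are positive, and its nodes lie in $(0,1)$ for small
$\varepsilon>0$. For $F\in\cP_{2s}$,
\[
\sum_{j=1}^sb_jF'(t_j)=\IE F'(U+V)=\IE\bigl(F(V+1)-F(V)\bigr).
\]
Hence $\lambda_0(P^2)=\IE P(V)^2>0$ for nonzero $P\in\cP_{s-1}$. By
periodicity, the forms at all step ends are positive definite on
$\cP_{s-1}$. Inside a step, $\lambda_i(P^2)=\lambda_{\nu(i)}(P^2)$ for
$P\in\cA_i$. Theorem~\ref{thm:con} applies with $n=s$.
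\end{proof}

\begin{rmk}
Recording the error only once per period does not help a model whose
output errors are $o(h^s)$. On \eqref{eq:test}, $u_j=O(h^{s-1})$ within
one period of the stopping index, so $W_j$ varies there by $o(h^{2s})$. In
particular, consider an algebraically stable Runge--Kutta method with
positive weights, strictly increasing nodes in $[0,1]$, and a block lower
triangular matrix with diagonal blocks of size at most $s$. Its classical
order is at most $2s$, whatever the number of stages. Indeed, order $2s+1$
would imply stage order $s$ \cite[Section~IV.13]{HW}, and it would give a
work error $O(h^{2s+1})$ at the end of each period.
\end{rmk}

\begin{rmk}
The lower bound in (a) also holds for the oscillator $\dot q=p$,
$\dot p=-q+u$, $y=p$ used in \cite{KL}, with $p$ in place of $x$ in
\eqref{eq:work}. Take $q=\chi h^{s+1}Q(t/h-\ell T)$ with $Q'=P$, and apply
Lemma~\ref{lem:sum} to $H=\frac12(p^2+q^2)$. The potential energy
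contributes only $O(h^{2s+2})$.
\end{rmk}

\subsection{Sliding look-ahead}

For the integer grid with unit weights, $\lambda_0$ is the \emph{Bernoulli
functional} $\beta$, defined by $\beta(F(\cdot+1)-F)=F'(1)$. Its moments
are the Bernoulli numbers, with $\beta(t)=\frac12$. It has the classical
representations
\begin{align}
\beta(g)&=\frac\pi2\int_{-\infty}^{\infty}
\frac{g(\frac12+\iu\eta)}{\cosh^2\pi\eta}\,d\eta,\label{eq:cosh}\\
\beta(g)&=-\frac\pi2\int_{-\infty}^{\infty}
\frac{g(\iu\eta)}{\sinh^2\pi\eta}\,d\eta
\qquad\text{if }g(0)=g'(0)=0.\label{eq:sinh}
\end{align}
The first holds because $\pi^2F(t)/\sin^2\pi t$ has residue $F'(1)$ at
$t=1$. The second follows by shifting the line of integration.

\begin{thm}[Bounds for sliding look-ahead]\label{thm:slide}
Consider a pattern with sliding look-ahead $L\ge0$.
\begin{enumerate}
\item[(a)] It has a linear passive model of output order $2L+2$.
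\item[(b)] No passive model has work order above $4L+4$.
\item[(c)] If the nodes are equidistant, no passive model has work order
above $2L+2$, whatever the weights.
\end{enumerate}
\end{thm}

\begin{proof}
(a) The space $\cA_i\cap\cP_L$ consists of the constants, and
$\lambda_i(1)=1$. Apply Theorem~\ref{thm:con} with $n=L+1$.

(b) The case $L=0$ is contained in Theorem~\ref{thm:step}. Let $L\ge1$, so
that the nodes are strictly increasing. By Theorem~\ref{thm:obs}, it
suffices to refute the assumption that $\lambda_i(P^2)\ge0$ for all $i$
and all $P\in\cA_i\cap\cP_{2L+2}$. Put
\[
\omega_i=\prod_{j=i+1}^{i+L}(t-t_j),\qquad
m_i=\tfrac12(t_i+t_{i+L}),\qquad
F_i=(t-m_i)(t-t_i)^4\omega_i^4 .
\]
Write $a=t_i$, $a'=t_{i+L+1}$ and $c=\frac12(a+a')$, so that
$m_i<c<m_{i+1}$. Then $F_i-F_{i+1}=\omega_i^4q_i$, where
\[
q_i=(t-c)\bigl((t-a)^4-(t-a')^4\bigr)
+(c-m_i)(t-a)^4+(m_{i+1}-c)(t-a')^4
\]
is strictly positive and of degree four. Since $F_i'(t_i)=0$, telescoping
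gives $\sum_{i=1}^N\lambda_i(\omega_i^4q_i)=0$.

For $v\in\cP_2$ we have $\omega_i^2v\in\cA_i\cap\cP_{2L+2}$. So
$\lambda_i(\omega_i^4q)\ge0$ for every nonnegative $q\in\cP_4$, and each
$\lambda_i(\omega_i^4q_i)$ vanishes. As $Cq_i-v^2\ge0$ for large $C$, also
$\lambda_i((\omega_i^2v)^2)=0$. The Cauchy--Schwarz inequality now gives
\[
\lambda_i(\omega_i^2vP)=0\qquad
\text{for }v\in\cP_2,\ P\in\cA_i\cap\cP_{2L+2}.
\]
Given $g\in\cP_{2L}$, choose $P_1\in\cP_{2L-1}$ with $P_1(t_j)=g'(t_j)$
and $P_1'(t_j)=0$ for $i<j\le i+L$. Both $P_1$ and $g-tP_1$ belong to
$\cA_i\cap\cP_{2L}$. Hence $\lambda_i(\omega_i^2g)=0$, and by
\eqref{eq:rules} also $\lambda_{i+L}(\omega_i^2g)=0$. The polynomials
$\omega_i$ and $\omega_{i+L}$ are coprime, so
$1=\omega_i^2g+\omega_{i+L}^2\tilde g$ with $g,\tilde g\in\cP_{2L-1}$.
Applying $\lambda_{i+L}$ gives the contradiction $1=0$.

(c) We may take $t_j=j$ and $T=N$. By \eqref{eq:rules}, the functional
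$g\mapsto N^{-1}\sum_{i=1}^N\lambda_i(g(\cdot-i))$ satisfies the defining
relation of $\beta$, and so equals $\beta$. Let
$X'=\prod_{j=1}^L(t-j)$ and $X(\frac{L+1}2)=0$. Then
$\beta(X^2)=\beta(X(\cdot+l)^2)$ for $l=0,\ldots,L$.

If $L$ is even, take $l=L/2$. The values $X(l+\frac12+\iu\eta)$ are purely
imaginary, so \eqref{eq:cosh} gives $\beta(X^2)<0$. If $L$ is odd, take
$l=(L+1)/2$. The values $X(l+\iu\eta)$ are real, so \eqref{eq:sinh} gives
$\beta(X^2)<0$. In both cases $\lambda_i(X(\cdot-i)^2)<0$ for some $i$.
Since $X(\cdot-i)\in\cA_i$ has degree $L+1$, Theorem~\ref{thm:obs}
applies.
\end{proof}

For linear time-invariant models, part (c) is a barrier of the type
studied in \cite{IS}. We include it because it shows that the gain in the
next section requires nonuniform sampling.

\section{An example with paired samples}
\label{sec:example}

Theorems~\ref{thm:step} and \ref{thm:slide}(c) both suggest that
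look-ahead $L$ limits the order to $2L+2$. This is false. Consider the
pattern with $N=2$, $T=1$ and
\begin{equation}\label{eq:pair}
t_{2l}=l,\qquad t_{2l+1}=l+\varepsilon,\qquad b_j=\tfrac12,\qquad
\nu(j)=j+L .
\end{equation}

\begin{thm}[Gain from paired samples]\label{thm:pair}
Let $L=4r+3$, where $r=0$ or $r$ is a sufficiently large integer. For all
sufficiently small $\varepsilon>0$, depending on $L$, the pattern
\eqref{eq:pair} has a linear passive model of output order $2L+4$. In
particular, three samples of look-ahead allow order ten.
\end{thm}

\begin{proof}
The space $\cA_i\cap\cP_{L+1}$ is spanned by $1$ and a primitive $X$ of
$\prod_{j=i+1}^{i+L}(t-t_j)$. By Theorem~\ref{thm:con} with $n=L+2$, it
suffices to prove
\[
\Delta:=\lambda_i(X^2)-\lambda_i(X)^2>0
\]
for both parities of $i$. This quantity is continuous in $\varepsilon$, so
we may evaluate it at $\varepsilon=0$.

Put $R=r+1$. After an integer translation, the nodes
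$t_{i+1},\ldots,t_{i+L}$ are $-r,\ldots,r$, each taken twice, together
with one of $\pm R$. Thus we may take
\[
X'=(t\pm R)\prod_{|j|\le r}(t-j)^2,\qquad X(0)=0 .
\]
At $\varepsilon=0$ we have $\lambda_1=\beta$. The difference
$\lambda_1-\lambda_i$ involves only derivatives at roots of $X'$. Hence
$\Delta=\beta(X^2)-\beta(X)^2$.

\emph{The case $r=0$.} Here $X=t^4/4\pm t^3/3$. The moments needed are
$\beta(t^3)=\beta(t^7)=0$, $\beta(t^4)=\beta(t^8)=-\frac1{30}$ and
$\beta(t^6)=\frac1{42}$. They give
\[
\Delta=\frac1{378}-\frac1{480}-\frac1{14400}=\frac{149}{302400}>0 .
\]

\emph{An integral for $\Delta$.} Let
$w(\eta)=\prod_{|j|\le r}(\eta^2+j^2)$. Then
\[
X(\iu\eta)=\int_0^\eta(\zeta\mp\iu R)\,w(\zeta)\,d\zeta .
\]
Put $\kappa(\eta)=\pi\int_\eta^\infty\sinh^{-2}(\pi\zeta)\,d\zeta
=\coth\pi\eta-1$. For $\eta,\eta'>0$, let $\eta_+$ be the larger and
$\eta_-$ the smaller of the two. Formula \eqref{eq:sinh} and Fubini's
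theorem give
\[
\beta(X^2)=\iint(R^2-\eta\eta')\,w(\eta)w(\eta')\kappa(\eta_+)
\,d\eta\,d\eta',\qquad
\beta(X)=-\int\eta\,w(\eta)\kappa(\eta)\,d\eta,
\]
with all integrals over $(0,\infty)$. Let $\IE$ be the expectation for the
probability density proportional to $w(\eta)w(\eta')\kappa(\eta_+)$. Then
$\Delta>0$ is equivalent to
\begin{equation}\label{eq:goal}
\IE\bigl[\eta\eta'\coth\pi\eta_-\bigr]<R^2 .
\end{equation}

\emph{Large $r$.} We use Laplace's method. Put $\rho=r+\frac12$ and
$\varphi(\eta)=w(\eta)e^{-\pi\eta}$. The density is proportional to
\begin{equation}\label{eq:density}
\frac{\varphi(\eta)\,\varphi(\eta')\,e^{-\pi|\eta-\eta'|}}
{1-e^{-2\pi\eta_+}},
\qquad\text{and}\qquad
(\log\varphi)'=2\sum_{|j|\le r}\frac{\eta}{\eta^2+j^2}-\pi .
\end{equation}
The corresponding sum over all integers is $\pi\coth\pi\eta$. So
$(\log\varphi)'\ge\pi-4\eta/r>0$ for $\eta\le\rho/2$ and $r\ge1$. For
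$\eta\ge\rho/2$, the midpoint rule gives, uniformly,
\[
(\log\varphi)'=4\arctan(\rho/\eta)-\pi+O(\rho^{-2}).
\]
Integration yields constants $c,C>0$, independent of $r$, such that
\begin{align}
\varphi(\rho+\xi)&\le C\varphi(\rho)\,e^{-c\min(\xi^2/\rho,\,|\xi|)},
&&\xi>-\rho,\label{eq:tail}\\
\log\frac{\varphi(\rho+\xi)}{\varphi(\rho)}
&=-\frac{\xi^2}{\rho}+\frac{\xi^3}{3\rho^2}
+O\Bigl(\frac{|\xi|}{\rho^2}+\frac{\xi^4}{\rho^3}\Bigr),
&&|\xi|\le\rho/2.\label{eq:local}
\end{align}
Substitute $\eta=\rho+\sqrt\rho\,z$ and $\eta'=\eta+v$. By
\eqref{eq:local}, the total mass of the first expression in
\eqref{eq:density} is at least a constant times
$\varphi(\rho)^2\sqrt\rho$. We also have
\[
\eta_-\coth\pi\eta_-\le1+\eta_-,\qquad
(1-e^{-2\pi\eta_+})^{-1}\le1+1/\eta_+,
\]
and $1/\eta_+$ is locally integrable in the quadrant. By \eqref{eq:tail},
the region where $|z|$ or $|v|$ exceeds $\log^2\rho$ therefore contributes
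less than any power of $1/\rho$ to the expectations used here.

On the remaining region, $\coth\pi\eta_-$ and the denominator in
\eqref{eq:density} are $1+O(e^{-\rho})$. By \eqref{eq:local}, the density
there is proportional to
\[
e^{-2z^2-\pi|v|}\Bigl(1+\rho^{-1/2}\bigl(\tfrac23z^3-2zv\bigr)
+O(\rho^{-3/4})\Bigr).
\]
The normalized weight $e^{-2z^2}$ has second moment $\frac14$ and fourth
moment $\frac3{16}$. Hence $\IE z=\frac18\rho^{-1/2}+O(\rho^{-3/4})$ and
$\IE z^2=\frac14+o(1)$. Since $2\eta\eta'\le\eta^2+\eta'^2$ and the
density is symmetric,
\[
\IE\bigl[\eta\eta'\coth\pi\eta_-\bigr]\le\IE\eta^2+o(1)
=\rho^2+2\rho^{3/2}\,\IE z+\rho\,\IE z^2+o(1)
=\rho^2+\tfrac12\rho+o(\rho).
\]
As $R^2=\rho^2+\rho+\frac14$, inequality \eqref{eq:goal} holds for large
$r$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

For periodic sampling and a diagonal supply, we have determined how far
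the order of the Gauss models of \cite{KL} can be improved with $s$
samples per step. Memory can raise the order of the individual outputs of
the storage element from $s+1$ to $2s$. No passive model improves the work
order $2s$, or its constant on the trajectories \eqref{eq:test}.

The division into steps is essential. A model on paired samples whose
horizon slides by one sample at a time reaches order ten with the
look-ahead of the Gauss method of order eight. This is a statement about
order only. We have not estimated its error constant, and in a feedback
loop a sliding horizon couples the equations of consecutive samples.

The best order for sliding look-ahead $L\ge1$, taken over all patterns,
remains open. Our bounds are $2L+2$ and $4L+4$, and the first is exceeded
for infinitely many $L$. We have also not treated nonperiodic patterns, or
the nondiagonal mass matrices that condition (C2) of \cite{KL} admits for
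a constant interconnection matrix.

\end{document}
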